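# Explaining Nearest Neighbor Classifiers beyond Euclidean Distance: From Counterfactuals to the Existential Theory of the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction can be explained by a nearby input with a different label (a *counterfactual*), or by a set of features that forces the label (a *sufficient reason*). For $k$-nearest neighbor classifiers with fixed $k$, deciding whether a nearby counterfactual exists takes polynomial time under the $\ell_2$ distance and is NP-complete under $\ell_1$. Barceló, Kozachinskiy, Romero, Subercaseaux and Verschae left $p>2$ open and asked whether $\ell_2$ is the only tractable $\ell_p$ distance.

We show that it is, unless $\mathrm P=\mathrm{NP}$, and we determine the exact complexity. For every rational $p>1$ with $p\neq2$ and every odd $k$, the counterfactual problem is complete for the existential theory of the reals, $\exists\mathbb R$. Checking a sufficient reason is $\forall\mathbb R$-complete. For $k\ge3$, it is $\exists\mathbb R$-complete to decide whether a counterfactual exists at any distance, and every counterfactual may need exponentially many bits. For $k=1$, short near-optimal counterfactuals always exist, but approximating their distance is NP-hard.

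## 1 Introduction

Nearest neighbor (NN) classifiers are often considered transparent, because each prediction can be traced to a few training examples. These examples, however, do not tell a user which features mattered, or how far the input must move before the prediction changes. Answering such questions requires reasoning about all inputs in a region, and the difficulty depends on the distance function. This paper asks: *For which $\ell_p$ distances can the predictions of a $k$-NN classifier be explained efficiently?*

***Explanations under $\ell_1$ and $\ell_2$.*** Barceló et al. [1] studied the following queries for a training set and an input $x$.

- **(Q1) Counterfactual Query.** Is there an input within distance $\rho$ of $x$ that receives the other label?
- **(Q2) Sufficiency Query.** Given a set of features, does every input that agrees with $x$ on them receive the label of $x$?

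Q1 is also the problem of exactly verifying adversarial robustness. Under $\ell_2$, both queries take polynomial time for fixed $k$. Under $\ell_1$, Q1 is NP-complete. The authors of [1] ask what happens for $p>2$, and in particular whether $\ell_2$ is the only tractable case of Q1.

***All Other Exponents.*** We prove that every other rational exponent makes Q1, and the complement of Q2, as hard as deciding whether a system of polynomial inequalities has a real solution. Unless $\mathrm{NP}=\exists\mathbb R$, they therefore have no polynomial-time translation into SAT or mixed integer linear programming.

The main obstacle is that a training point gives very little control. It contributes one inequality, with one term of a prescribed shape per coordinate. We have no equations, no exact addition, and no direct way to reverse an inequality. We instead pass a quantity through two auxiliary coordinates, so that it returns unchanged to first order. The remaining second-order change can be given either sign when $p\ne2$. From this we build linear terms, quadratic terms, and a cubic term that absorbs all approximation errors.

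***Applications to Approximate Explanations.*** One may hope that the difficulty disappears when a near-optimal explanation is enough. For $k=1$, the problem does drop to NP, but no further. For $k\ge3$, approximation does not help at all.

**Summary of Contributions.** For every rational $p>1$ with $p\ne2$:

- **(C1)** Q1 is $\exists\mathbb R$-complete and Q2 is $\forall\mathbb R$-complete, for every odd $k$.
- **(C2)** For $k\ge3$, deciding whether the classifier is nonconstant is $\exists\mathbb R$-complete, and counterfactuals may require exponentially many bits.
- **(C3)** For $k=1$, approximate counterfactuals have short certificates but are NP-hard to find. Smallest sufficient reasons are hard to approximate within $d^{1-\varepsilon}$ in dimension $d$.

**Moving Forward.** These are worst-case results in growing dimension. We do not address the approximability of smallest sufficient reasons under $\ell_1$ and $\ell_2$.

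**Paper Organization.** Section 2 defines the queries, and Section 3 classifies them. Section 4 treats approximation. Sections 5 and 6 contain related work and conclusions. Two proofs are given in the appendix.

## 2 Explanation Queries

**Data Model.** Fix an odd $k=2m-1$ and a rational $p>1$ with denominator $q$. We write $\|\cdot\|$ for the $\ell_p$ norm and $\mathbf e_i$ for the unit vectors. A training set consists of disjoint finite sets $S^+,S^-\subset\mathbb Q^d$, each with at least $m$ points. The dimension $d$ is part of the input.

**Definition 1 ($k$-NN Classifier).** A point $y\in\mathbb R^d$ is *negative* if its $m$-th smallest distance to $S^-$ is strictly less than its $m$-th smallest distance to $S^+$. Otherwise it is *positive*.

This is the majority vote of the $k$ nearest neighbors. As in [1], distance ties favor the positive class.

**Definition 2 (Q1: Counterfactual).** Given a training set, $x\in\mathbb Q^d$ and a rational $\rho>0$, decide whether some $y\in\mathbb R^d$ with $\|y-x\|\le\rho$ has a different label from $x$.

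**Definition 3 (Q2: Sufficiency).** Given a training set, $x\in\mathbb Q^d$ and a set $J$ of coordinates, decide whether every $y\in\mathbb R^d$ with $y_J=x_J$ has the label of $x$. If so, $J$ is a *sufficient reason* for $x$.

***Connections to Real Algebra.*** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to satisfiability, over the reals, of a Boolean combination of polynomial inequalities with integer coefficients. Their complements form $\forall\mathbb R$. It is known that $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$.

Q1 and the complement of Q2 belong to $\exists\mathbb R$. Indeed, $s=|t|^p$ is equivalent to $s\ge0$ and $s^{2q}=t^{2pq}$. For fixed $k$, the label of $y$ is a Boolean combination, of polynomial size, of comparisons between sums of such powers.

For hardness we use the following theorem of Mnëv [5]; see also Shor [6] and the exposition [7].

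**Fact (Simple Order Types).** *Given an orientation, clockwise or counterclockwise, for every triple from $\{1,\dots,n\}$, it is $\exists\mathbb R$-complete to decide whether some $n$ points in the plane have these orientations.*

**Definition 4 (Diagonal System).** A *diagonal system* is a finite set of strict inequalities, each of the form $\sum_{i\in I}\pm z_i<0$ or $\sum_{i\in I}\pm z_i^2<0$, with $1\le|I|\le6$.

**Lemma 1.** *Satisfiability of diagonal systems is $\exists\mathbb R$-hard.*

*Proof.* For planar points $(X_i,Y_i)$, put $s_{ij}=X_i+Y_j$. Twice the orientation determinant of $(i,j,l)$ equals
$$s_{ij}^2+s_{jl}^2+s_{li}^2-s_{ji}^2-s_{lj}^2-s_{il}^2 .$$
Order each triple so that its determinant is required to be positive. Introduce variables $B_{ij},H_{ij}$ and impose
$$0<B_{ij}<X_i+Y_j<H_{ij},\qquad H_{ji}^2+H_{lj}^2+H_{il}^2<B_{ij}^2+B_{jl}^2+B_{li}^2 .$$
Every solution realizes the orientations. Conversely, translate a realization into the positive quadrant and take $B_{ij},H_{ij}$ close to $s_{ij}$. ∎

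| Distance | $k$ | Q1 | Q2 | Source |
|---|---|---|---|---|
| $\ell_2$ | any fixed | P | P | [1] |
| $\ell_1$ | $1$ | NP-complete | P | [1] |
| $\ell_1$ | $\ge3$ | NP-complete | coNP-complete | [1] |
| $\ell_p$, rational $p>1$, $p\ne2$ | any fixed | $\exists\mathbb R$-complete | $\forall\mathbb R$-complete | Section 3 |

*Table 1: Complexity of the two queries for odd $k$.*

## 3 The Complexity of Explanation Queries

From now on, $p>1$ is a fixed rational number different from $2$.

***Summary of Results.***

**Theorem 1.** *For every odd $k$, Q1 is $\exists\mathbb R$-complete and Q2 is $\forall\mathbb R$-complete. Hardness holds with $|S^-|=m$ and, for Q2, with $|J|\le1$.*

**Theorem 2.** *For every odd $k\ge3$, it is $\exists\mathbb R$-complete to decide whether the classifier is nonconstant. Hardness holds when all training coordinates come from a finite set that depends only on $p$ and $k$.*

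***Structure of This Section.*** Section 3.1 encodes a diagonal system in a slice of one Voronoi cell. Section 3.2 applies this to $k=1$, and Section 3.3 to $k\ge3$.

### 3.1 Two Building Blocks

**Setup.** Let $g_\alpha(y)=|y|^p-|y-\alpha|^p$. A point $y$ is strictly closer to the origin than to $a$ exactly when
$$\sum_i g_{a_i}(y_i)<0. \tag{1}$$
We have $g_0=0$. For $\alpha\ne0$, the derivative of $g_\alpha$ has the sign of $\alpha$, and $|g_\alpha(y)|\to\infty$ as $|y|\to\infty$. Thus $g_\alpha$ is a strictly monotone bijection of $\mathbb R$.

We work near $y=1$, and define
$$h_v(z)=g_{1-v}(1+z)-g_{1-v}(1)=|1+z|^p-|v+z|^p-1+|v|^p .$$
This function vanishes at $0$. It is increasing for $v<1$ and decreasing for $v>1$. An *elementary inequality* has the form
$$\sum_{i\in I}h_{v_i}(z_i)<\theta,$$
with distinct variables and all $v_i\neq 1$. Its *slack* is the right side minus the left side. The *box* $|z|<\delta$ is a pair of elementary inequalities:
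$$h_{-1}(z)<h_{-1}(\delta),\qquad h_2(z)<h_2(-\delta). \tag{2}$$

For $v\notin\{0,1\}$, the function $h_v$ is analytic near $0$, with
$$h_v(z)=A_v(z+\beta_vz^2)+O(z^3),$$
$$A_v=p\bigl(1-\operatorname{sgn}(v)|v|^{p-1}\bigr),\qquad \beta_v=\frac{p-1}{2}\cdot\frac{1-|v|^{p-2}}{1-\operatorname{sgn}(v)|v|^{p-1}} .$$
Write $A=A_2$ and $\beta=\beta_2$. Since $p\ne2$, we have $\beta\ne0$. The construction rests on the identities
$$\beta_{-1}=0,\qquad \beta_2=\beta,\qquad\beta_{1/2}=2\beta. \tag{3}$$
For the last one, multiply the numerator and denominator by $2^{p-1}$.

#### Building Block 1: Relays

Suppose that one of $u,v$ equals $2$ and the other is $-1$ or $1/2$. The corresponding *relay* is
$$R_{u,v}(s)=h_v\bigl(h_u^{-1}(-s)\bigr).$$
It is an increasing bijection of $\mathbb R$ that fixes $0$ and is analytic near $0$.

Let $\mathcal F$ be the smallest class of functions that

- contains $R\circ h_v$ for every relay $R$ and every $v\in\{-1,\tfrac12,2\}$, and
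- is closed under sums, and under $f\mapsto R\circ f$ for every relay $R$.

**Lemma 2.** *Let $f_1,\dots,f_r\in\mathcal F$. The inequality $\sum_l f_l(z_{i_l})<\theta$, in which variables may repeat, is equivalent to the solvability of a system of elementary inequalities with one auxiliary variable per occurrence of a relay. One of these inequalities, the outer one, has right side $\theta$. The inner ones have right side $0$.*

*Proof.* The map $h_v\circ h_u^{-1}$ is a decreasing bijection. As $w$ ranges over the solutions of $f+h_u(w)<0$, the value $h_v(w)$ therefore ranges over $(R_{u,v}(f),\infty)$. Hence
$$F+R_{u,v}(f)<\theta\iff\exists w:\quad f+h_u(w)<0\ \text{ and }\ F+h_v(w)<\theta .$$
Apply this to each relay, from the outside in, using a fresh variable each time. An original variable then occurs only in inequalities of the form $h_v(z)+h_u(w)<0$. No inequality contains a variable twice. ∎

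The proof also gives two facts about slack, for any $\eta>0$.

- **(S1)** Choosing the auxiliary variables from the inside out, we can give every inner inequality slack exactly $\eta$. The outer left side then equals the original expression with each relay $R(\cdot)$ replaced by $R(\cdot+\eta)$.
- **(S2)** If each inner inequality is violated by at most $\eta$, the outer left side is at least the original expression with each $R(\cdot)$ replaced by $R(\cdot-\eta)$.

**Lemma 3.** *There are constants $\lambda,\lambda'>0$ and $\mu\ne0$, and functions in $\mathcal F$, such that*
$$\mathrm{lin}_\pm(z)=\pm\lambda z+O(z^3),\qquad \mathrm{sq}_\pm(z)=\pm\lambda'z^2+O(z^3),\qquad \mathrm{cub}(z)=\mu z^3+O(z^4).$$

*Proof.* Inverting the expansion of $h_u$ gives
$$R_{u,v}(s)=-\frac{A_v}{A_u}s+\frac{A_v(\beta_v-\beta_u)}{A_u^2}s^2+O(s^3).$$
Consequently,
$$R_{v,2}\bigl(R_{2,v}(s)\bigr)=s+\frac{2(\beta-\beta_v)}{A}s^2+O(s^3).$$
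Call this composition $L_+$ when $v=-1$, and $L_-$ when $v=1/2$. By (3),
$$L_\pm(s)=s\pm\gamma s^2+O(s^3),\qquad\gamma=2\beta/A\ne0 .$$

Let $\phi_+=L_+\circ L_-\circ h_2$ and $\phi_-=R_{-1,2}\circ h_{-1}$. Since $h_{-1}$ is odd, $\phi_-(z)=h_2(-z)$. Therefore
$$\phi_\pm(z)=A(\pm z+\beta z^2)+O(z^3),\qquad L_-(\phi_\pm(z))=A(\pm z-\beta z^2)+O(z^3).$$
Sums of two of these four functions give $\mathrm{lin}_\pm$ and $\mathrm{sq}_\pm$, with $\lambda=2|A|$ and $\lambda'=2|A\beta|$.

The following three members of $\mathcal F$ are all $O(z^3)$:
$$C_1=\mathrm{sq}_++\mathrm{sq}_-,\qquad C_2=L_-\circ\phi_++\phi_-,\qquad C_3=L_-\circ(\phi_++\mathrm{sq}_+)+\phi_-+\mathrm{sq}_- .$$
They satisfy
$$C_3-C_1-C_2=L_-\circ(\phi_++\mathrm{sq}_+)-L_-\circ\phi_+-\mathrm{sq}_+=-2\gamma A\lambda'z^3+O(z^4).$$
So at least one of them has a nonzero cubic coefficient. We take it as $\mathrm{cub}$. ∎

**Example 1.** For $p=3$ and small $z$, we have $h_{-1}(z)=6z+2z^3$, $h_2(z)=-9z-3z^2$ and $h_{1/2}(z)=\frac94z+\frac32z^2$. These give $L_\pm(s)=s\mp\frac2{27}s^2+O(s^3)$. For $p=2$, every $h_v$ is linear, and both $L_+$ and $L_-$ are the identity.

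We now use the cubic term to make every approximation error one-sided.

**Lemma 4.** *From a diagonal system $\Sigma$ with $N$ inequalities, one can construct in polynomial time a system $\mathcal E$ of $O(N)$ elementary inequalities, each with $O(1)$ terms. Each is part of a box or has right side $0$. The variables of $\mathcal E$ include those of $\Sigma$, and the following hold.*

1. *In every solution of $\mathcal E$, the variables of $\Sigma$ satisfy $\Sigma$ and lie in $(-\frac12,\frac12)$.*
2. *If $\Sigma$ is satisfiable, there are $c,C>0$ such that, for every small $\varepsilon>0$, the system $\mathcal E$ has a solution with all variables in $[-C\varepsilon,C\varepsilon]$ and all slacks at least $c\varepsilon^2$.*

The constants $c,C$ may depend on $\Sigma$. The reduction never needs to compute them.

*Proof.* Choose $K>0$ so that the errors of $\mathrm{lin}_\pm$ and $\mathrm{sq}_\pm$ are at most $K|z|^3$ near $0$. Replace $\mathrm{cub}$ by a positive integer multiple so that $|\mu|>48K$, and let $\sigma$ be the sign of $\mu$. Fix a rational $\delta\in(0,\frac12)$ so small that

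- the error bounds hold on $[-\delta,\delta]$,
- $K\delta^2\le\lambda/3$, and
- $\mathrm{cub}(T)\ge48K|T|^3$ whenever $0\le\sigma T\le\delta$.

These choices depend only on $p$.

Add a variable $T$, and put $T$ and all variables of $\Sigma$ in the box of radius $\delta$. For each variable $z_i$ and both signs, impose
$$\mathrm{lin}_\pm(z_i)+\mathrm{lin}_{-\sigma}(T)<0. \tag{4}$$
Replace each linear or quadratic inequality of $\Sigma$, keeping its signs, by
$$\sum_{i\in I}\mathrm{lin}_\pm(z_i)+\mathrm{cub}(T)<0\qquad\text{or}\qquad\sum_{i\in I}\mathrm{sq}_\pm(z_i)+\mathrm{cub}(T)<0, \tag{5}$$
respectively. Expand (4) and (5) by Lemma 2 to obtain $\mathcal E$.

*Part 1.* The boxes and (4) give $|z_i|-\sigma T<\frac13(|z_i|+|T|)$. This forces $\sigma T>0$ and $|z_i|<2|T|$. The total error of the sum in (5) is then at most
$$6K(2|T|)^3=48K|T|^3\le\mathrm{cub}(T).$$
So (5) implies the exact inequality of $\Sigma$.

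*Part 2.* Take a solution $z^*$ of $\Sigma$, and choose $T^*$ with $\sigma T^*>\max_i|z_i^*|$. At the point $\varepsilon(z^*,T^*)$, each left side in (4) and (5) is a negative multiple of $\varepsilon$ or $\varepsilon^2$, plus $O(\varepsilon^3)$.

Apply (S1) with $\eta=c\varepsilon^2$. All maps involved fix $0$ and are Lipschitz near $0$. The auxiliary variables are therefore $O(\varepsilon)$, and the outer left sides change by $O(\eta)$. For small enough $c$, all slacks are at least $c\varepsilon^2$. ∎

#### Building Block 2: A Slice of a Voronoi Cell

To turn elementary inequalities into training points, we must reproduce their constant terms exactly, although these may be irrational. We do so with extra coordinates, all controlled by a single one.

Each inequality of $\mathcal E$, including (2), can be written as
$$\sum_{i\in I}\bigl(h_{v_i}(z_i)-h_{v_i}(\zeta_i)\bigr)<0, \tag{6}$$
where $v_i,\zeta_i$ are rational, $|\zeta_i|<1$ and $0<|v_i+\zeta_i|<3$. The following construction applies to any system of this form. It has three kinds of coordinates:

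- one *pivot* $y_0$;
- one *work coordinate* $y_i=1+z_i$ for each variable;
- one *offset coordinate* $y_o$ for each term $o$ of each inequality, with *target* $s_o=|v_i+\zeta_i|$.

It also has two kinds of points, which together form a set $P$.

- For each inequality, there is a point $a$ with $a_i=1-v_i$ on its variables and $a_o=s_o+1+\zeta_i>0$ on its terms. All other coordinates of $a$ are $0$.
- For each offset coordinate, there is a *guard* $(3-s_o)(\mathbf e_0-\mathbf e_o)$.

These points are distinct, and their pivot coordinates lie in $[0,3]$. Let
$$V=\{y:\|y\|<\|y-a\|\text{ for all }a\in P\}.$$
We have $g_{-\alpha}(y)=-g_\alpha(y+\alpha)$ and $g_{a_o}(s_o)=-g_{1-v_i}(1+\zeta_i)$. By (1), it follows that $y\in V$ exactly when
$$y_o-s_o>y_0-3 \tag{7}$$
for every offset coordinate, and
$$\sum_{i\in I}\bigl(h_{v_i}(z_i)-h_{v_i}(\zeta_i)\bigr)+\sum_o\bigl(g_{a_o}(y_o)-g_{a_o}(s_o)\bigr)<0 \tag{8}$$
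for every inequality. The second sum in (8) runs over the terms of that inequality.

Let $y^*$ be the point with pivot $3$, work coordinates $1$ and offset coordinates $s_o$.

**Lemma 5.** *For the system $\mathcal E$ of Lemma 4:*

1. *If $y\in V$ and $y_0\ge3$, the work coordinates of $y$ give a solution of $\mathcal E$.*
2. *If $\Sigma$ is satisfiable, there is $c'>0$ such that, for every small $\varepsilon>0$, some $y\in V$ has $y_0=3+c'\varepsilon^2$ and is within $O(\varepsilon)$ of $y^*$. This point stays in $V$ when its pivot is lowered to $3$.*
3. *The points $3\mathbf e_0$ and $y^*+\mathbf e_0$ are strictly closer to every guard than to the origin.*

*Proof.* For part 1, (7) gives $y_o>s_o$. Each $g_{a_o}$ is increasing, so (8) implies (6).

For part 2, take the solution from Lemma 4(2) and set $y_o=s_o+2c'\varepsilon^2$. Then (7) holds for both values of the pivot. The second sum in (8) is $O(c'\varepsilon^2)$, which is below the available slack when $c'$ is small.

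For part 3, both points satisfy (7) with the inequality strictly reversed. ∎

### 3.2 $k=1$

*Proof of Theorem 1 for $k=1$.* Membership was shown in Section 2. For hardness, take $S^-=\{0\}$ and $S^+=P$, so that the negative region is $V$.

For Q2, let $x=3\mathbf e_0$ and $J=\{0\}$. By Lemmas 4 and 5, $x$ is positive, and $J$ is a sufficient reason exactly when $\Sigma$ is unsatisfiable.

For Q1 with $p>2$, let $x=y^*+\mathbf e_0$ and $\rho=1$. Again $x$ is positive. Every point within distance $1$ of $x$ has pivot at least $3$, so a counterfactual yields a solution of $\Sigma$. Conversely, if $\Sigma$ is satisfiable, the point from Lemma 5(2) satisfies
$$\|y-x\|^p=(1-c'\varepsilon^2)^p+O(\varepsilon^p)<1$$
for small $\varepsilon$, because $p>2$.

For Q1 with $1<p<2$, the term $O(\varepsilon^p)$ is too large. Appendix A adds inequalities that cancel the cost of moving the work coordinates, which completes this case. ∎

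### 3.3 $k\ge3$

With more neighbors, the training set itself can hold the pivot in place.

*Proof of Theorem 2, and of Theorem 1 for $k\ge3$.* Membership follows as in Section 2. For hardness, take $m$ copies of Building Block 2 that share the pivot and otherwise use disjoint coordinates. Let $S^+$ be the union of the $m$ copies of $P$. Let $S^-$ consist of $m$ equally spaced points on the segment from $0$ to $6\mathbf e_0$, including both endpoints.

By convexity, the largest distance from $y$ to a point of $S^-$ is
$$D(y)=\max\{\|y\|,\|y-6\mathbf e_0\|\}.$$
Hence $y$ is negative exactly when at most $m-1$ points of $S^+$ lie within distance $D(y)$ of it. By Lemma 5(3), $x=3\mathbf e_0$ is positive.

Suppose that $\Sigma$ is satisfiable. Use the point from Lemma 5(2) in every copy, with pivot $3$. Then $D(y)=\|y\|<\|y-a\|$ for all $a\in S^+$, so $y$ is negative. For small $\varepsilon$, this point is within distance $4d$ of $x$.

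Conversely, suppose that $y$ is negative. In at least one copy, every point $a$ satisfies $\|y-a\|>D(y)$. Let $\bar y$ be $y$ with its pivot replaced by $3$. We claim that $\|\bar y\|<\|\bar y-a\|$ for every $a$ in that copy.

- If $y_0\ge3$, this follows from $\|y\|<\|y-a\|$, because $g_{a_0}$ is nondecreasing.
- If $y_0\le3$, it follows from $\|y-6\mathbf e_0\|<\|y-a\|$. Indeed, the function $t\mapsto|t-6|^p-|t-a_0|^p$ is decreasing and equals $g_{a_0}(3)$ at $t=3$.

The coordinates of the other copies cancel in these comparisons. By Lemma 5(1), the work coordinates of this copy solve $\mathcal E$, so $\Sigma$ is satisfiable.

Thus the classifier is nonconstant exactly when $\Sigma$ is satisfiable. All training coordinates come from a fixed finite set. Taking $\rho=4d$ and $J=\emptyset$ gives the hardness of Q1 and Q2. ∎

## 4 Application: Approximate Explanations

**Counterfactuals for $k\ge3$.** Theorem 2 concerns the existence of any counterfactual. Its hardness therefore survives every approximation factor, and every choice of norm for the cost of changing $x$. There is also an obstruction that needs no complexity assumption.

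**Corollary 1.** *For every odd $k\ge3$ and every $n\geq 1$, there is a nonconstant classifier with $O(n)$ training points in dimension $O(n)$, with coordinates from a fixed finite set, such that every negative point has a coordinate in $(1,1+2^{-2^n})$. In particular, every rational negative point has a denominator of at least $2^n$ bits.*

*Proof.* Apply Section 3.3 to the diagonal system with $z_0<t$, with $z_l>0$ for $0\le l\le n$, and with
$$z_{l+1}+t<w_l,\qquad w_l^2<z_{l+1}^2+t^2+z_l^2\qquad(0\le l<n).$$
It is satisfied by $t=1$, $z_0=\frac12$, $z_{l+1}=z_l^2/4$, and $w_l$ slightly above $z_{l+1}+1$.

Every solution has $2tz_{l+1}<z_l^2$. By induction, $z_l/(2t)<2^{-2^l}$. A negative point encodes a solution with $t<\frac12$, by Lemma 4(1). Its work coordinate $1+z_n$ lies in the stated interval. ∎

**Counterfactuals for $k=1$.** With one neighbor, a counterfactual can be moved slightly toward its nearest training point. This creates enough room to round it, but does not make it easy to find. The proof is in Appendix B.

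**Theorem 3.** *Let $k=1$.*

1. *Let $\varepsilon>0$ be rational. If $x$ has a counterfactual within distance $\rho$, it has a rational one within distance $\rho+\varepsilon$ that has polynomial length and can be verified in polynomial time. Here $\varepsilon$ is part of the input, written in binary.*
2. *Given also a factor $F\ge1$ in binary, it is NP-hard to distinguish instances with a counterfactual within distance $\rho$ from instances with none within distance $F\rho$.*

**Smallest Sufficient Reasons.** For $k\ge3$, Theorem 2 shows that it is $\forall\mathbb R$-hard to decide whether the smallest sufficient reason is empty. For $k=1$, the trivial approximation ratio $d$, obtained by returning all features, is essentially the best possible.

**Corollary 2.** *Let $k=1$ and fix $\varepsilon\in(0,1)$. It is $\forall\mathbb R$-hard to distinguish instances with a sufficient reason of size $1$ from instances in which every sufficient reason has size greater than $d^{1-\varepsilon}$.*

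*Proof.* Take $r$ copies of Building Block 2 that share only the pivot. Give copy $l$ one more coordinate, with unit vector $\mathbf u_l$. This copy contributes the negative training point $\mathbf u_l$ and the positive training points $a+\mathbf u_l$, for $a$ in its copy of $P$.

If $y$ is negative and $\mathbf u_l$ is its nearest negative training point, the restriction of $y$ to copy $l$ lies in $V$. So $x=3\mathbf e_0$ is positive. If $\Sigma$ is unsatisfiable, then $\{0\}$ is a sufficient reason for $x$.

Suppose that $\Sigma$ is satisfiable and $|J|<r$. Then $J$ misses all private coordinates of some copy $l$. Put a point of $V$ with pivot $3$ in that copy, and make the $\mathbf u_l$ coordinate large. Since $g_1(t)\to\infty$ as $t\to\infty$, the point $\mathbf u_l$ becomes the unique nearest neighbor. So $J$ is not sufficient. Finally, $r>d^{1-\varepsilon}$ for a suitable $r$ polynomial in the size of $\Sigma$. ∎

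## 5 Related Work

**Explaining and Verifying Nearest Neighbors.** The closest work is that of Barceló et al. [1], whose definitions we use and whose results appear in Table 1. Exact Euclidean algorithms based on polyhedral decision regions appear in [3, 4]. Voráček and Hein [2] study certification of nearest prototype classifiers under $\ell_1$, $\ell_2$ and $\ell_\infty$, and prove NP-hardness results for $\ell_1$ and $\ell_\infty$. All three norms give piecewise linear decision boundaries. We are not aware of earlier hardness results for these queries under the remaining exponents.

**Real Complexity in Machine Learning.** Training neural networks is $\exists\mathbb R$-complete [10], whereas finding a violation of a linear specification by a given ReLU network is NP-complete [11]. Our results place the verification of a given $k$-NN classifier at the level of the former problem.

**Curved Constraints.** Obtaining quadratic constraints from Taylor expansions at a very small scale is an idea of Abrahamsen, Miltzow and Seiferth [8], developed in general by Miltzow and Schmiermann [9]. Their constraint systems have exact addition available, which ours do not. Relays and the cubic term take its place. The repeated squaring in Corollary 1 is standard, and underlies the precision lower bound for order types in [12].

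## 6 Conclusion

Among the $\ell_p$ distances with rational $p\ge1$, only the Euclidean distance admits polynomial-time counterfactual explanations for $k$-NN, unless $\mathrm P=\mathrm{NP}$. For every such exponent other than $1$ and $2$, the problem is $\exists\mathbb R$-complete, and checking a sufficient reason is $\forall\mathbb R$-complete. Approximation lowers the counterfactual problem to NP for one neighbor, and leaves it $\exists\mathbb R$-hard for three or more.

## References

[1] P. Barceló, A. Kozachinskiy, M. Romero, B. Subercaseaux, J. Verschae. Explaining $k$-nearest neighbors: abductive and counterfactual explanations. *Proc. ACM Manag. Data* 3(2), 2025. arXiv:2501.06078.

[2] V. Voráček, M. Hein. Provably adversarially robust nearest prototype classifiers. *ICML*, 2022.

[3] L. Wang, X. Liu, J. Yi, Z.-H. Zhou, C.-J. Hsieh. Evaluating the robustness of nearest neighbor classifiers: a primal-dual perspective. arXiv preprint, 2019.

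[4] Y.-Y. Yang, C. Rashtchian, Y. Wang, K. Chaudhuri. Robustness for non-parametric classification: a generic attack and defense. *AISTATS*, 2020.

[5] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Springer, 1988.

[6] P. W. Shor. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics*, AMS, 1991.

[7] J. Matoušek. Intersection graphs of segments and $\exists\mathbb R$. arXiv:1406.2636, 2014.

[8] M. Abrahamsen, T. Miltzow, N. Seiferth. Framework for $\exists\mathbb R$-completeness of two-dimensional packing problems. *FOCS*, 2020.

[9] T. Miltzow, R. F. Schmiermann. On classifying continuous constraint satisfaction problems. *FOCS*, 2021.

[10] M. Abrahamsen, L. Kleist, T. Miltzow. Training neural networks is $\exists\mathbb R$-complete. *NeurIPS*, 2021.

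[11] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

[12] J. E. Goodman, R. Pollack, B. Sturmfels. Coordinate representation of order types requires exponential storage. *STOC*, 1989.

## Appendix A: The Reduction for Q1 with $k=1$ and $1<p<2$

**Reduction Outline.** We place $x$ so that the cost of moving a work coordinate agrees, to second order, with a negative multiple of some $h_v$. One elementary inequality then controls the total cost.

Let $b=2^q$, so that $b^p$ is an integer. Since $1<p<2$, the number $\beta_{1/b}$ is rational and negative. Put
$$\xi=-\frac{p-1}{2\beta_{1/b}}\in\mathbb Q_{>0},\qquad \nu=\frac{p\,\xi^{p-1}}{A_{1/b}}>0,\qquad \psi(z)=|z-\xi|^p-\xi^p+\nu h_{1/b}(z).$$
The linear and quadratic terms of $\psi$ cancel, and
$$\psi'''(0)=p(p-1)(2-p)\bigl(\xi^{p-3}+\nu(b^{3-p}-1)\bigr)>0 .$$
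So there are $c_3>0$ and a rational $\delta_1\in(0,\frac14]$ such that
$$c_3\le\psi(z)/z^3\le2c_3\qquad\text{for }0<|z|\le2\delta_1. \tag{A.1}$$

Start with $\mathcal E$ from Lemma 4. Add a variable $t$ and some *filler* variables. Choose their number so that the total number $n$ of variables is a perfect square, exceeds a sufficiently large constant depending on $p$, and is at most twice the number of fillers. Let $\tau=n^{-1/2}$, and add the following inequalities:

- **(a)** the box $|z|<\delta_1$ for every variable;
- **(b)** $h_{-1}(z)+h_{1+\tau}(t)<0$ and $h_2(z)+h_{1+\tau}(t)<0$ for every variable $z$ other than $t$;
- **(c)** $\sum_zh_{1/b}(z)<0$, where the sum is over all $n$ variables.

Apply Building Block 2 to the enlarged system, and take $S^-=\{0\}$ and $S^+=P$.

Choose an integer $N=O(\log n)$ such that $b^N\ge n$ and $r=\xi b^N$ satisfies $r^{p-1}\ge n^3$. Set $\rho=br$. Expanding the nonnegative integer $(\rho^p-r^p)/\xi^p-n$ in base $b^p$ gives
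$$\rho^p=r^p+n\xi^p+\sum_l\pi_l^p,$$
with $O(\log n)$ rational numbers $\pi_l$ of the form $\xi b^j$. For each $l$, add a *padding coordinate* $y_l$ and the positive training point $2\mathbf e_l$. By (1), this point imposes exactly the condition $y_l<1$ on the negative region.

Let $x$ have pivot $3+r$, work coordinates $1+\xi$, offset coordinates $s_o$ and padding coordinates $1+\pi_l$. It violates (7), so it is positive. For every $y$,
$$\|y-x\|^p-\rho^p=\bigl(|y_0-3-r|^p-r^p\bigr)+\Gamma+\sum_o|y_o-s_o|^p+\sum_l\bigl(|y_l-1-\pi_l|^p-\pi_l^p\bigr), \tag{A.2}$$
where
$$\Gamma=\sum_z\bigl(|z-\xi|^p-\xi^p\bigr)=\sum_z\psi(z)-\nu\sum_zh_{1/b}(z).$$

### A.1 Proof of Correctness

By the mean value theorem, there is $K_1$ depending only on $p$ such that, for $|z|\le\frac12$,
$$\frac{|z|}{K_1}\le\max\{h_{-1}(z),h_2(z)\}\le K_1|z|,\qquad \frac{\tau}{K_1}\le-h_{1+\tau}'(z)\le K_1\tau. \tag{A.3}$$
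We also take $K_1$ to be a Lipschitz constant for each $g_{a_o}$ on $[s_o-1,s_o+1]$.

**Lemma A.1.** *If there is a negative $y$ with $\|y-x\|\le\rho$, then $\Sigma$ is satisfiable.*

*Proof.* Implicit constants in this proof depend only on $p$. If $y_0\ge3$, then (7) and (8) give a solution of $\mathcal E$, and we are done. Suppose instead that $\omega=3-y_0>0$.

The last two sums in (A.2) are nonnegative, so
$$p\,r^{p-1}\omega+\Gamma\le0. \tag{A.4}$$
Since $\Gamma\ge-n\xi^p$, we get $\omega=O(n^{-2})$. By (7), $y_o>s_o-\omega$. By (8), every elementary inequality then holds up to an additive error of $K_1\omega$ per term.

From (a), all variables have absolute value at most $2\delta_1$. Write $t_\pm=\max\{\pm t,0\}$. From (b) and (A.3),
$$t_-=O(\omega/\tau),\qquad |z|=O(\tau t_++\omega)\quad\text{for every other variable }z.$$
By (A.1),
$$\sum_z\psi(z)\ge c_3t_+^3-O(n\tau^3t_+^3)-O\bigl(n\omega^3+\omega^3/\tau^3\bigr)\ge-O(\omega).$$
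The last step uses that $n\tau^3=n^{-1/2}$ is small and that $\omega=O(n^{-2})$.

From (c), $\sum_zh_{1/b}(z)\le K_1n\omega$. Hence $\Gamma\ge-O(n\omega)$. This contradicts (A.4), because $r^{p-1}\ge n^3$ and $n$ is large. ∎

**Lemma A.2.** *If $\Sigma$ is satisfiable, there is a negative $y$ with $\|y-x\|<\rho$.*

*Proof.* Here the instance is fixed and $\varepsilon\to0$. Take the solution of $\mathcal E$ from Lemma 4(2). Set $t=nC\varepsilon$, so that each variable of $\mathcal E$ has absolute value at most $t/n$. With $\omega=c'\varepsilon^2$, set
$$y_0=3+\omega,\qquad y_o=s_o+2\omega,\qquad y_l=1-\varepsilon^3 .$$
Then (7) and the padding conditions hold. The second sum in (8) is at most $2K_1\omega$ per term. For small $c'$, condition (8) therefore holds for the inequalities of $\mathcal E$.

Give all fillers the common value $\varphi$ for which $\sum_zh_{1/b}(z)=-3K_1n\omega$. Then (8) holds for (c). The absolute values of the other variables sum to at most $2t$, and there are at least $n/2$ fillers. Thus
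$$|\varphi|\le4t/n+O(\varepsilon^2)\le5t/n .$$
Since $n$ is large, $5K_1/n<\tau/K_1$. By (A.3), the inequalities (b) have slack of order $\varepsilon$. The boxes (a) have slack bounded away from $0$. So (8) holds throughout, and $y$ is negative.

Finally, $\Gamma=3\nu K_1n\omega+O(\varepsilon^3)$, and the last two sums in (A.2) are $o(\omega)$. Therefore
$$\|y-x\|^p-\rho^p=\bigl(-p\,r^{p-1}+3\nu K_1n\bigr)\omega+o(\omega)<0 .\qquad∎$$

These two lemmas complete the proof of Theorem 1.

## Appendix B: Approximate Counterfactuals for $k=1$

### B.1 Proof of Theorem 3, Part 1

Here "poly" means polynomial in the input length. Let $y$ be a counterfactual within distance $\rho$. Translate so that a nearest training point with the label of $y$ is the origin. Then $\|y\|\le\|y-a\|$ for every training point $a$ with the other label, and $a\neq0$. All coordinates are at most $2^{\mathrm{poly}}$ in absolute value.

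Choose $\theta=2^{-\mathrm{poly}}\le\frac12$ with $\theta\|y\|\le\varepsilon/3$, and put $y'=(1-\theta)y$. Since
$$(1-\theta)(y-a)=(1-\theta)(y'-a)+\theta y',$$
we have
$$\|y'\|^p\le\|(1-\theta)(y-a)\|^p=(1-\theta)\|y'-a\|^p+\theta\|y'\|^p-\Delta .$$
Here $\Delta$ is the sum, over the coordinates, of the nonnegative gaps in Jensen's inequality for $|s|^p$. It follows that $\|y'-a\|^p-\|y'\|^p\ge\Delta$.

Take a coordinate with $\ell=|a_i|\ne0$, so that $\ell\ge2^{-\mathrm{poly}}$. Its gap is the integral of $p(p-1)|s|^{p-2}$ against a tent function on the interval between $y_i'-a_i$ and $y_i'$. The tent vanishes at the endpoints, and its slopes have absolute values $\theta$ and $1-\theta$. It is therefore at least $\theta\ell/4$ on the middle half of the interval.

Within that middle half, a set of measure at least $\ell/4$ satisfies $\ell/8\le|s|\le2^{\mathrm{poly}}$. Hence $\Delta\ge2^{-\mathrm{poly}}$.

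Round $y'$ to polynomially many bits, keeping half of each margin and keeping the distance to $x$ at most $\rho+2\varepsilon/3$. All required comparisons now have margin $2^{-\mathrm{poly}}$. They can be verified by evaluating the powers to polynomial precision. ∎

### B.2 Proof of Theorem 3, Part 2

We reduce from 3-SAT. Let $\delta>0$ be a sufficiently small constant. For each Boolean variable, introduce $z_i$ and impose
$$|z_i|<\delta,\qquad \mathrm{sq}_-(z_i)<-\lambda'(0.9\delta)^2 .$$
For a clause on variables $i_1,i_2,i_3$ with literal signs $\sigma_1,\sigma_2,\sigma_3$, impose
$$\sum_{l=1}^3\mathrm{lin}_{-\sigma_l}(z_{i_l})<2\lambda\delta .$$
Expand these inequalities by Lemma 2. Only finitely many gadget types occur. There are therefore constants $\eta,K_2>0$, depending only on $p$, with the following properties.

- A satisfying assignment, encoded by $z_i=\pm0.95\delta$, extends to a solution with all slacks greater than $\eta$ and all variables bounded by $K_2$. This follows from (S1).
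- If every elementary inequality is violated by at most $\eta$, then $0.8\delta<|z_i|<1.1\delta$ for every $i$, and $-\sum_l\sigma_lz_{i_l}<2.2\delta$ for every clause. This follows from the boxes, (S2), and uniform continuity on compact sets.

In the second case, the signs of the $z_i$ satisfy the formula, because a falsified clause would give $-\sum_l\sigma_lz_{i_l}>2.4\delta$.

Each elementary inequality has the form
$$\sum_{i\in I}g_{1-v_i}(1+z_i)+\kappa<0,$$
where $\kappa$ comes from a fixed finite set. Use one work coordinate per variable and one further coordinate $y_0$. Put $\rho=\lceil K_2\rceil d$. Let $M$ be a power of $2^q$ that exceeds a sufficiently large constant times $F\rho$.

For each inequality, fix a rational $\kappa'$ within $\eta/2$ of $\kappa$. Create a positive training point with $a_i=1-v_i$ for $i\in I$, with $a_0=\kappa'/(pM^{p-1})$, and with zeros elsewhere. Let $S^-=\{0\}$. All these numbers are rational and have polynomial length.

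If $|y_0-M|\le F\rho$, the mean value theorem gives
$$g_{a_0}(y_0)=\kappa'(\tilde y/M)^{p-1}\qquad\text{for some }\tilde y\text{ with }|\tilde y-M|\le F\rho+|a_0|.$$
By the choice of $M$, this value is within $\eta$ of $\kappa$.

Let $x=(M,1,\dots,1)$. It encodes $z=0$, so it is positive by the second property. If the formula is satisfiable, the first property gives a negative point within distance $\rho$ of $x$. If there is a negative point within distance $F\rho$ of $x$, the second property gives a satisfying assignment. ∎
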